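# Cost functions and edges in integer programming: a short proof of the Sturmfels–Thomas theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix an integer matrix $A$ for which the sets $\{x\in\mathbf N^n : Ax=b\}$ are finite. Sturmfels and Thomas showed that the cost vectors, grouped by the optimal solutions they select for all $b$, form the normal fan of a polytope. They also showed that the primitive edge directions of this polytope make up the universal Gröbner basis of $A$. We give a short, self-contained proof of both statements. The polytope is obtained from the optimality test of the simplex method, with no use of Gröbner or Graver bases. That every Gröbner basis element spans an edge is proved by counting summands, with no auxiliary cost vector.

## Introduction

Let $A$ be an integer $d\times n$ matrix of rank $d$. For $c\in\mathbf R^n$ and $b$ in the semigroup $S=A\mathbf N^n$, consider the program

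$$IP_{A,c}(b):\qquad \text{minimize } c\cdot x \ \text{ over }\ F_b=\{x\in\mathbf N^n : Ax=b\}.$$

The set $P^I_b=\mathrm{conv}(F_b)$ is the *fiber* over $b$. As in [ST], all fibers are assumed to be bounded. Equivalently,

$$\ker(A)\cap\mathbf R^n_+=\{0\}.\tag{B}$$

Two costs $c$ and $w$ are *equivalent* if they have the same minimizers on every $F_b$. A cost is *generic* if it has only one minimizer on every $F_b$. Each generic $c$ has a reduced Gröbner basis $\mathcal G_c\subset\ker_{\mathbf Z}(A)$, defined in Section 3. The union of these sets is the *universal Gröbner basis* $UGB_A$. We write $g^+,g^-\in\mathbf N^n$ for the positive and negative parts of $g\in\mathbf Z^n$, and call $g$ *primitive* if its entries have greatest common divisor one.

Our aim is to reprove the following result. It combines Theorem 3.10, Proposition 3.8 and Theorem 5.1 of [ST].

**Theorem** (Sturmfels–Thomas) *Assume* (B).

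*(i) There is a polytope $St(A)$ of dimension $n-d$ such that the equivalence classes of costs are the relative interiors of its normal cones. One may take the Minkowski sum of the fibers $P^I_{Ag^+}$ with $g\in UGB_A$. One may also take $\int P^I_b\,db$, for any probability measure with support $S$ and finite first moment.*

*(ii) A vector $g\in\ker_{\mathbf Z}(A)$ belongs to $UGB_A$ exactly when it is primitive and $[g^+,g^-]$ is an edge of $P^I_{Ag^+}$. These vectors are finite in number. They are the primitive edge directions of the fibers, and also those of $St(A)$.*

*(iii) The class of a generic cost $c$ is $\{w : w\cdot g>0 \text{ for all } g\in\mathcal G_c\}$.*

The fan and the polytope in (i) are the toric cases of the Gröbner fan of Mora and Robbiano [MR] and the state polytope of Bayer and Morrison [BM]. Part (ii) was extended to lattices and corner polyhedra in [SWZ]. The shortest earlier treatment known to us is in Sturmfels' book [Stu, Chapter 7], where the edge criterion is Theorem 7.8. Both [ST] and [Stu] develop Gröbner bases first and derive the polytope from them. To show that a Gröbner basis element spans an edge, both construct a supporting functional. They take a positive weight vector, set some of its coordinates to zero, combine the two vectors, and check the result in two cases.

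We simplify both steps. First, we build the polytope directly from the edges of the fibers. The key statement, Lemma 2.3, takes a few lines and treats generic and non-generic costs together. Second, we replace the supporting functional by a count. If $2k$ lattice points of the fiber add up to $kg^++kg^-$, then at least $k$ of them share a nonzero coordinate with $g^+$. For $g\in\mathcal G_c$, a termwise comparison of costs then forces each of the $2k$ points to be $g^+$ or $g^-$.

The other steps use known ideas, and we prove them again in full. Observation (3.1) is Lemma 5.3 of [ST]. The "if" half of Theorem 3.1 is the usual perturbation argument (cf. [Stu]), and Proposition 3.3 is the usual test set argument. The exchange in Lemma 2.2 is the one that relates edge directions to the Graver basis [DHORW, Lemma 2.3]. Linear relations among the points of a fiber, as in Lemma 1.2, serve as a computational edge test in [BHP].

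Section 1 lists the textbook facts we use and proves two elementary lemmas. Section 2 constructs the state polytope. Section 3 identifies its edge directions with $UGB_A$ and completes the proof. The table compares the two routes.

| Step | In [ST] | Here |
|---|---|---|
| finiteness | $UGB_A$ lies in the Graver basis, a union of Hilbert bases | edges form an antichain |
| finitely many fibers suffice | test sets for generic costs, then refinement of fans | optimality test at a vertex |
| dimension $n-d$ | $\mathcal G_c$ spans the kernel lattice | the class of the zero cost |
| Gröbner basis elements span edges | a vertex lemma and three auxiliary costs | counting summands |

## 1 Polytopes and optimal solutions.

We write $\mathrm{face}_c(P)$ for the set of minimizers of $c$ on a convex set $P$. Beyond elementary convexity, the proof uses three standard facts. For the first two see [Zie].

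* **Optimality test.** A vertex $y$ of a polytope minimizes $w$ if $w\cdot g\ge0$ for the direction $g$ of every edge leaving $y$.
* **Normal fan.** As $G$ runs over the nonempty faces of a polytope $P$, the sets $\{c:\mathrm{face}_c(P)=G\}$ are the relative interiors of the cones of a complete polyhedral fan.
* **Dickson's lemma** [Dic]. Every infinite subset of $\mathbf N^r$ contains distinct points $u,v$ with $u\le v$ coordinatewise.

A point $x\in\mathbf N^n$ is *$c$-optimal* if it minimizes $c$ on $F_{Ax}$.

**Lemma 1.1** *If $u\le x$ in $\mathbf N^n$ and $x$ is $c$-optimal, then $u$ is $c$-optimal.*

*Proof:* If $v\in F_{Au}$ were cheaper than $u$, then $x-u+v\in F_{Ax}$ would be cheaper than $x$. □

The next lemma is the familiar midpoint test for adjacency, with denominators cleared.

**Lemma 1.2** *Let $\alpha\ne\beta$ be points of a finite set $F\subset\mathbf Z^n$. Suppose that in every identity*

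$$\gamma_1+\cdots+\gamma_{2k}=k\alpha+k\beta\qquad(k\ge1,\ \gamma_j\in F)\tag{1.1}$$

*each $\gamma_j$ equals $\alpha$ or $\beta$. Then $[\alpha,\beta]$ is an edge of $\mathrm{conv}(F)$ and contains no other point of $F$.*

*Proof:* Let $G$ be the face that has $z=(\alpha+\beta)/2$ in its relative interior, and let $\gamma\in G\cap F$. For small rational $\epsilon>0$, the rational point $z'=z+\epsilon(z-\gamma)$ lies in $G$, so it is a rational convex combination of $F$. Hence $z=(z'+\epsilon\gamma)/(1+\epsilon)$ is a rational convex combination of $F$ that involves $\gamma$. Clearing denominators gives an identity (1.1), so $\gamma\in\{\alpha,\beta\}$. Since $G=\mathrm{conv}(G\cap F)$ contains $z$, we get $G\cap F=\{\alpha,\beta\}$. □

## 2 Edges of fibers and the state polytope.

For $g\in\ker_{\mathbf Z}(A)$, let $P(g)=P^I_{Ag^+}$ be the fiber that contains $g^+$ and $g^-$. Define

$$E_A=\{\,g\in\ker_{\mathbf Z}(A) : g \text{ is primitive and } [g^+,g^-] \text{ is an edge of } P(g)\,\}.$$

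The first lemma shows that $E_A=-E_A$ is the set of primitive edge directions of all the fibers.

**Lemma 2.1** *Let $y$ be a vertex of a fiber $P^I_b$, and let $g$ be the primitive vector pointing from $y$ along an edge. Then $g^-\le y$ and $g\in E_A$.*

*Proof:* Both $y$ and $y+g$ lie on the edge, so both are nonnegative. This gives $g^-\le y$. Translation by $y-g^-$ therefore maps $P(g)$ into $P^I_b$, and it sends $g^-,g^+$ to $y,y+g$. Choose $c$ so that the given edge is $\mathrm{face}_c(P^I_b)$. Then $\mathrm{face}_c(P(g))$ contains $g^+$ and $g^-$ and lies on the line through them. These two points have disjoint supports, and they are nonzero by (B). So the line meets $\mathbf R^n_+$ only in $[g^+,g^-]$, and this segment is $\mathrm{face}_c(P(g))$. □

**Lemma 2.2** *The set $E_A$ is finite.*

*Proof:* Otherwise Dickson's lemma gives distinct $g,h\in E_A$ with $h^+\le g^+$ and $h^-\le g^-$. The points $g^-+h$ and $g^+-h$ then lie in $P(g)$. Their midpoint is on the edge $[g^+,g^-]$, so both are on that edge. As $g$ is primitive, $g^-+h$ is an endpoint. Thus $h=0$ or $h=g$, a contradiction. □

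Let $D=\{Ag^+:g\in E_A\}$. These finitely many right hand sides control all the others.

**Lemma 2.3** *Let $c,w\in\mathbf R^n$ be arbitrary. If $\mathrm{face}_c(P^I_b)\subseteq\mathrm{face}_w(P^I_b)$ for all $b\in D$, then the same holds for all $b\in S$.*

*Proof:* Let $y$ be a $c$-optimal vertex of any fiber, and let $g$ be the primitive direction of an edge leaving $y$. By Lemma 2.1, $g\in E_A$ and $g^-\le y$. Hence $g^-$ is $c$-optimal by Lemma 1.1, and so it is $w$-optimal by hypothesis. Therefore $w\cdot g=w\cdot g^+-w\cdot g^-\ge0$. By the optimality test, $y$ is $w$-optimal. □

We handle Minkowski sums and integrals together. Call weights $\mu_b\ge0$, $b\in S$, *admissible* if $\mu_b>0$ for all $b\in D$ and $\sum_b\mu_b\|b\|<\infty$. For such weights define the convex set

$$Q_\mu=\Big\{\sum_{b\in S}\mu_bx_b\ :\ x_b\in P^I_b\Big\}.$$

The series converge absolutely, because (B) and compactness give a constant $C$ with $\|x\|\le C\|Ax\|$ on $\mathbf R^n_+$. The indicator function of $D$ yields the *state polytope*

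$$St(A)=\sum_{b\in D}P^I_b .$$

A probability measure with support $S$ and finite first moment yields the Minkowski integral $\int P^I_b\,db$.

**Theorem 2.4** *Assume* (B), *and let $Q=Q_\mu$ with $\mu$ admissible. Then:*

*(i) Two costs $c,w$ are equivalent if and only if $\mathrm{face}_c(Q)=\mathrm{face}_w(Q)$.*

*(ii) $Q$ is a polytope of dimension $n-d$.*

*(iii) The set of primitive edge directions of $Q$ is $E_A$.*

*In particular, the equivalence classes are finite in number, and they are the relative interiors of the cones in the normal fan of $Q$.*

*Proof:* The points $x_b$ are chosen independently, so

$$\sum_b\mu_bx_b\in\mathrm{face}_c(Q)\iff x_b\in\mathrm{face}_c(P^I_b)\text{ whenever }\mu_b>0.\tag{2.1}$$

(i) By (2.1), $c$ and $w$ select the same face of $Q$ exactly when they select the same face of each fiber with $\mu_b>0$. Now apply Lemma 2.3 to $(c,w)$ and to $(w,c)$.

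(ii) Part (i) for the polytope $St(A)$ shows that there are finitely many classes. For each class, choose one point of $Q$ at which its costs are minimized. These points span a polytope $Q'\subseteq Q$. Every linear functional has the same minimum on $Q'$ as on $Q$, so $Q=Q'$.

By (i), a cost is constant on $Q$ exactly when it is equivalent to $0$, that is, constant on every fiber. The differences of lattice points in a common fiber are the elements of $\ker_{\mathbf Z}(A)$. So these costs form the space $\ker(A)^\perp$, and $\dim Q=n-d$.

(iii) If $\mathrm{face}_c(Q)$ is an edge, then by (2.1) some $\mathrm{face}_c(P^I_b)$ is an edge parallel to it. Its primitive directions lie in $E_A$ by Lemma 2.1.

Conversely, let $g\in E_A$. The costs $c$ with $\mathrm{face}_c(P(g))=[g^+,g^-]$ form a nonempty open subset of $g^\perp$. Avoiding countably many proper subspaces of $g^\perp$, choose such a $c$ that is orthogonal to no integer vector outside $\mathbf Rg$. Then every $\mathrm{face}_c(P^I_b)$ is a point or a segment parallel to $g$, and it is a segment for $b=Ag^+\in D$. By (2.1), $\mathrm{face}_c(Q)$ is an edge parallel to $g$. □

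**Example 2.5** (cf. [ST, Example 2.7]) Let $A=[1,1,2]$. The fiber over $1$ is a segment, and the fibers over $b\ge2$ are alternately triangles and trapezoids. Their edges give

$$E_A=\{\pm(1,-1,0),\ \pm(2,0,-1),\ \pm(0,2,-1)\},\qquad D=\{1,2\}.$$

Thus $St(A)=P^I_1+P^I_2$ is a trapezoid. There are nine classes of costs, four of them generic.

## 3 Reduced Gröbner bases and edges.

Let $c$ be generic. Its *reduced Gröbner basis* $\mathcal G_c$ consists of the vectors $\alpha-\beta$, where $\alpha$ is coordinatewise minimal among the points of $\mathbf N^n$ that are not $c$-optimal, and $\beta$ is the $c$-optimal point of $F_{A\alpha}$. This is the definition used in [ST, Section 2]. The binomials $x^\alpha-x^\beta$ form a reduced Gröbner basis of the toric ideal of $A$ [CT], [Th], but we do not need this fact. Generic costs are dense, since any cost orthogonal to no nonzero integer vector is generic.

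**Theorem 3.1** *Assume* (B). *A vector $g$ lies in $UGB_A$ if and only if it lies in $E_A$.*

*Proof of Theorem 3.1 (only if):* Let $g=\alpha-\beta\in\mathcal G_c$, with $\alpha,\beta$ as above, and put $F=F_{A\alpha}$. Note that $\alpha\ne0$, since $F_0=\{0\}$. Say that $\gamma\in F$ *meets* $\alpha$ if $\gamma_i>0$ and $\alpha_i>0$ for some $i$. In that case $\gamma-e_i$ and $\alpha-e_i$ lie in one fiber, where $e_i$ is the $i$-th unit vector. By the minimality of $\alpha$, the unique optimum of that fiber is $\alpha-e_i$. Hence

$$\alpha\text{ is the unique cheapest point among those in }F\text{ that meet }\alpha.\tag{3.1}$$

In particular $\beta$ does not meet $\alpha$, so $\alpha=g^+$ and $\beta=g^-$.

Consider an identity (1.1), numbered so that the summands meeting $\alpha$ are $\gamma_1,\dots,\gamma_m$. The others vanish on the support of $\alpha$, so

$$\gamma_1+\cdots+\gamma_m-m\alpha\ \ge\ (k-m)\,\alpha .$$

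The left side lies in $\ker(A)$, so (B) forces $m\ge k$. Thus each of $\gamma_1,\dots,\gamma_k$ costs at least as much as $\alpha$, and each of $\gamma_{k+1},\dots,\gamma_{2k}$ costs at least as much as $\beta$. The two sides of (1.1) have the same cost, so all these bounds are attained. By uniqueness, the first $k$ summands equal $\alpha$ and the others equal $\beta$.

By Lemma 1.2, $[\alpha,\beta]$ is an edge of $P(g)$ with no further point of $F$, and hence no further lattice point. So $g\in E_A$. □

*Proof of Theorem 3.1 (if):* Let $g\in E_A$, and choose $w$ with $\mathrm{face}_w(P(g))=[g^+,g^-]$. For small $\epsilon>0$, the cost $c=w+\epsilon g$ satisfies

$$c\cdot g^-<c\cdot g^+<c\cdot\gamma\qquad\text{for all }\gamma\in F_{Ag^+}\setminus\{g^+,g^-\}.$$

These finitely many strict inequalities still hold after we move $c$ slightly to make it generic. Then $g^-$ is $c$-optimal and $g^+$ is not.

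Suppose that some $u\le g^+$ with $u\ne g^+$ is not optimal, and let $v\in F_{Au}$ be cheaper. Then $(g^+-u)+v$ is cheaper than $g^+$, so it equals $g^-$. The nonzero vector $g^+-u\in\mathbf N^n$ now lies below both $g^+$ and $g^-$, although their supports are disjoint. Hence $g^+$ is a minimal non-optimal point, and $g\in\mathcal G_c$. □

**Remark 3.2** The counting argument uses only that comparisons are preserved under addition. It therefore applies unchanged to any term order, so non-generic costs with lexicographic tie-breaking add nothing to $UGB_A$. Assumption (B) cannot be dropped from Theorem 3.1. For $A=[1,-1]$ and $c=(1,1)$ we have $\mathcal G_c=\{(1,1)\}$, while the fiber over $0$ is a ray and has no bounded edge.

**Proposition 3.3** *A cost $w$ is equivalent to a generic cost $c$ if and only if $w\cdot g>0$ for all $g\in\mathcal G_c$.*

*Proof:* Suppose that $w$ is equivalent to $c$, and let $\alpha-\beta\in\mathcal G_c$. Then $\beta$ is the only $w$-optimal point of its fiber, so $w\cdot(\alpha-\beta)>0$.

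Conversely, assume the inequalities. If $x$ is not $c$-optimal, then $x\ge\alpha$ for some minimal non-optimal point $\alpha$. With $\alpha-\beta\in\mathcal G_c$, the point $x-\alpha+\beta\in F_{Ax}$ has smaller $w$-cost than $x$. So the only point of $F_b$ that can minimize $w$ is its $c$-optimal point. □

This completes the proof of the theorem stated in the introduction. By Theorem 3.1, $UGB_A=E_A$, so the summands of $St(A)$ are the fibers $P^I_{Ag^+}$ with $g\in UGB_A$. Part (i) now follows from Theorem 2.4. Part (ii) follows from Theorem 3.1, Lemmas 2.1 and 2.2, and Theorem 2.4 (iii). Part (iii) is Proposition 3.3.
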